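\documentclass{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{bbm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}[1]{\mathbbm{1}_{\{#1\}}}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Weighted plurality with infinitely many voters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that countably many voters choose at random among $k$ candidates,
and that one candidate is every voter's favourite by a fixed gap in
probability. We consider universally measurable voting rules that elect the
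favourite almost surely when the votes are i.i.d., and we ask which of them
still elect the favourite with high probability when the votes are dependent
and each voter has a small effect. We show that the rules that do so for
every positive gap are exactly the pluralities weighted by a medial limit.
No neutrality or monotonicity is assumed. Whether such a rule exists is
therefore independent of ZFC. If the rule must also be Borel, there is a
sharp threshold: one rule works for every gap above $1/3$, and no rule works
for any gap below $1/3$.

Neeman studied the corresponding problem for neutral rules and finitely many
voters, following H\"aggstr\"om, Kalai and Mossel.
\end{abstract}

\section{Introduction}

A weighted majority of finitely many voters obeys a law of large numbers
that needs no independence: if all the voters lean towards one candidate and
none has much effect on the result, then that candidate is likely to win.
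H\"aggstr\"om, Kalai and Mossel~\cite{HKM} proved this, and proved that no
other monotone anti-symmetric rule has the same property.
Neeman~\cite{Neeman} obtained a version of both statements for $k$
candidates and weighted plurality. For a related characterization of weighted
majority, see~\cite{NNU}.

For independent voters, the law of large numbers is cleanest when the
electorate is infinite, since the favourite then wins with probability one.
Do the theorems of~\cite{HKM,Neeman} have an infinite form too? Summable
weights leave the outcome in the hands of a few voters. Limiting vote
frequencies, the basis of density majority rules~\cite{Fey}, need not exist
when the voters are dependent. We show that the right weights are
Mokobodzki's \emph{medial limits}~\cite{Meyer}. These exist under the
continuum hypothesis, but Larson~\cite{Larson} showed that they fail to exist
in some models of set theory. We also determine how much of the law can be
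saved by a Borel rule.

Medial limits are a known tool for separating sets of
measures~\cite{Tal81}, and finitely additive measures arise as the dual
objects in general testing problems~\cite{LRR}. Our main result goes in the
other direction. It starts from an arbitrary rule with the required
behaviour, constructs a medial limit from it, and identifies the rule at every
profile up to the breaking of ties. We know of no earlier study of the
small-effects law for an infinite electorate.

\section{Definitions and results}

Fix $k \ge 2$ and write $[k] = \{0, \dots, k-1\}$ and
$\N = \{1, 2, \dots\}$. A \emph{profile} is a point of $[k]^\N$, which carries
the product topology. A \emph{distribution} is a Borel probability measure
$P$, extended to its completion. We write $X$ for a random profile with
distribution $P$, and we put $p_{ij} = P(X_i = j)$ and
$p_j = (p_{ij})_{i \in \N}$.

\begin{definition}
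A \emph{rule} is a function $f: [k]^\N \to [k]$ that is universally
measurable, meaning that it is measurable for every distribution. It is
\emph{neutral} if it commutes with all permutations of the candidates.
\end{definition}

Universal measurability is just what is needed for $P(f = j)$ to be defined
for every $P$. Next we name the rules that satisfy Condorcet's jury theorem.

\begin{definition}
Let $0 \le \gamma < 1$. A rule $f$ is a \emph{$\gamma$-jury rule} if
$f(X) = a$ almost surely whenever the $X_i$ are i.i.d.\ and
$P(X_i = a) > P(X_i = b) + \gamma$ for all $b \ne a$. A \emph{jury rule} is a
$0$-jury rule.
\end{definition}

\begin{example}\label{ex:frequency}
Let $F_j^n(x)$ be the fraction of the first $n$ voters who vote for $j$. Define
$g_\gamma(x) = c$ if there is a candidate $c$ with
\[
\liminf_{n \to \infty} \min_{b \ne c} \big(F_c^n(x) - F_b^n(x)\big) > \gamma,
\]
and $g_\gamma(x) = x_1$ otherwise. This rule is Borel and neutral, and it is a
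$\gamma$-jury rule by the strong law of large numbers.

Dependence can make the frequencies useless. Divide the voters into
consecutive blocks of sizes $1!, 2!, 3!, \dots$, and let the blocks vote
independently, each one unanimously for $1$ with probability $0.99$ and
unanimously for $0$ otherwise. Almost surely, $F_1^n$ has lower limit $0$ and
upper limit $1$, and so $g_\gamma$ leaves the decision to the first voter.
\end{example}

\subsection{Weights and medial limits}

A \emph{weight} is a finitely additive probability measure $\mu$ defined on all
subsets of $\N$. We identify it with the corresponding positive linear
functional on bounded sequences. A weight is \emph{diffuse} if it vanishes on
finite sets, in which case it vanishes on sequences that tend to zero. Every
weight has a decomposition
\begin{equation}\label{eq:decomp}
\mu(y) = \sum_i w_i y_i + m \nu(y),
\qquad w_i = \mu(\{i\}), \quad m = 1 - \sum_i w_i,
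\end{equation}
where $\nu$ is a diffuse weight. It is countably additive if and only if
$m = 0$.

\begin{definition}
Given a weight $\mu$, let $W_j(x) = \mu(\{i: x_i = j\})$. A rule $f$ is a
\emph{$\mu$-plurality} if $W_{f(x)}(x) \ge W_b(x)$ for every profile $x$ and
every $b \in [k]$.
\end{definition}

\begin{definition}
A weight $\mu$ is \emph{medial} if it is universally measurable as a function on
$[0,1]^\N$ and
\[
\E\, \mu(Y) = \mu\big((\E Y_i)_{i \in \N}\big)
\]
for every random element $Y$ of $[0,1]^\N$. A \emph{medial limit} is a diffuse
medial weight.
\end{definition}

Countably additive weights are medial, and so if $m > 0$
in~\eqref{eq:decomp} then $\mu$ is medial exactly when $\nu$ is a medial limit.
Every medial weight $\mu$ has a neutral $\mu$-plurality: as in~\cite{Neeman},
follow the first voter who votes for a candidate with maximal $W_j$.

Mokobodzki proved that the continuum hypothesis implies the existence of a
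medial limit~\cite{Meyer}. We will also use the \emph{filter dichotomy}, which is
consistent with ZFC if ZFC is consistent~\cite{BL}. It says that for every
proper filter $\mathcal F$ on $\N$ containing the cofinite sets, there is a
finite-to-one map $h: \N \to \N$ such that
$\{B : h^{-1}(B) \in \mathcal F\}$ is either the cofinite filter or an
ultrafilter. Larson~\cite{Larson} proved that the filter dichotomy rules out
medial limits.

\subsection{Effects and aggregation}

\begin{definition}
The \emph{effect of voter $i$} is
\[
e_i(f, P) = \sum_{j \in [k]}
\big| P(f = j \mid X_i = j) - P(f = j \mid X_i \ne j) \big|,
\]
where the $j$th term is omitted if $p_{ij}$ is $0$ or $1$.
\end{definition}

This is the definition of~\cite{Neeman} with absolute values added. The $j$th
term is the absolute value of a covariance divided by $p_{ij}(1 - p_{ij})$, and so
\begin{equation}\label{eq:cov}
\sum_j \Cov(\1{f = j}, \1{X_i = j}) \le \frac14 e_i(f, P)
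\end{equation}
whatever the signs of the covariances. The absolute values play no part in our
negative results, where every term is zero.

\begin{definition}
Let $\delta > 0$. Candidate $a$ is a \emph{$\delta$-favourite} under $P$ if
$p_{ia} \ge p_{ib} + \delta$ for all $i$ and all $b \ne a$.

A rule $f$ \emph{aggregates at gap $\delta$} if for every $\epsilon > 0$ there
is a $\tau > 0$ such that $P(f = a) \ge 1 - \epsilon$ whenever $a$ is a
$\delta$-favourite and $e_i(f, P) \le \tau$ for all $i$. It is \emph{fooled at
gap $\delta$} if there are candidates $c \ne a$ and a distribution $P$ under which
$a$ is a $\delta$-favourite and $P(f = c) = 1$.
\end{definition}

All effects vanish when $f$ is almost surely constant. Hence a rule that is
fooled at gap $\delta$ does not aggregate at gap $\delta$.

\subsection{The main results}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)]
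Let $\mu$ be a medial weight and let $f$ be a $\mu$-plurality. Suppose that
$A \subset [k]$ is non-empty, that $\mu(p_a) \ge \mu(p_b) + \delta$ for some
$\delta > 0$ and all $a \in A$ and $b \notin A$, and that $e_i(f, P) \le \tau$
for all $i$. Then $P(f \notin A) \le \tau / (4\delta)$. In particular, $f$
aggregates at every gap. If $\mu$ is a medial limit then $f$ is also a jury rule.

\item[(b)]
If a jury rule is not fooled at any gap, then it is a $\mu$-plurality for a
unique medial limit $\mu$.
\end{enumerate}
\end{theorem}

Part~(b) does not assume neutrality. Moreover, it tests the rule only against
distributions with a single favourite. The finite converse in~\cite{Neeman} is
proved for neutral rules, and it uses all distributions under which the voters
prefer one given candidate to another.

The medial limit in part~(b) is given by a formula. For $y \in [0,1]^\N$, the
number $\mu(y)$ is the supremum of the rational $t \in [0,1]$ such that $f = 1$
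almost surely when the voters independently vote for $1$ with probabilities
$(1 + y_i - t)/2$ and for $0$ otherwise. (An empty supremum is $0$.)

Combining Theorem~\ref{thm:main} with the results of Mokobodzki and Larson gives
the following.

\begin{corollary}
For each $k \ge 2$, there is a jury rule that aggregates at every gap if and only
if there is a medial limit. If ZFC is consistent, it neither proves nor refutes
the existence of such a rule.
\end{corollary}

Our second theorem says exactly what is lost when medial limits are not
available. Let
\[
\delta_\gamma = \frac{1 - \gamma}{3 + \gamma}.
\]

\begin{theorem}\label{thm:borel}
Let $0 \le \gamma < 1$.
\begin{enumerate}
\item[(a)]
The Borel $\gamma$-jury rule $g_\gamma$ aggregates at every gap
$\delta > \delta_\gamma$. More precisely, if $a$ is a $\delta$-favourite and all
effects are at most $\tau$, then
$P(g_\gamma \ne a) \le \tau / (4(\delta - \delta_\gamma))$.

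\item[(b)]
Every Borel $\gamma$-jury rule is fooled at every gap $\delta < \delta_\gamma$.
Under the filter dichotomy, this holds for all $\gamma$-jury rules.
\end{enumerate}
\end{theorem}

Take $k = 2$ and $\gamma = 0$, and suppose that every voter is right with
probability at least $p$. Condorcet's threshold for independent voters is
$p = 1/2$. For dependent voters with small effects, the best threshold that a jury
rule can achieve is $1/2$ under the continuum hypothesis and $2/3$ under the
filter dichotomy. For Borel jury rules it is $2/3$ in ZFC. We do not settle
aggregation at the endpoint $\delta = \delta_\gamma$, and we do not know whether a
jury rule that aggregates at just one gap below $1/3$ yields a medial limit.

Finally we drop the jury property, so that individual voters may have positive
weight, and return to the neutral setting of~\cite{Neeman}.

\begin{theorem}\label{thm:neutral}
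Let $f$ be a neutral rule, and suppose that no distribution satisfies both
$P(f = 1) = 1$ and $\inf_i (p_{i0} - p_{i1}) > 0$. Then $f$ is a $\mu$-plurality
for a weight $\mu$ with at least one of the following properties:
\begin{enumerate}
\item[(i)] $\mu$ is medial;
\item[(ii)] there is a finite set $C \subset \N$ such that at every profile $x$,
some candidate $a$ satisfies
\[
\mu(\{i \in C: x_i = a\}) - \mu(\{i \in C: x_i = b\}) \ge \mu(\N \setminus C) > 0
\quad \text{for all } b \ne a.
\]
\end{enumerate}
If $f$ is Borel or the filter dichotomy holds, then ``medial'' in~(i) can be
replaced by ``countably additive.''
\end{theorem}

In case~(ii), a finite committee decides the election. The other voters can
overrule it only by forcing a tie, and to do that they must be unanimous up to a
set of weight zero. This case cannot be left out.

\begin{example}
Let $f(x) = c$ if all but finitely many voters vote for $c$, and let
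$f(x) = x_1$ if there is no such $c$. This rule is neutral and Borel. Suppose that
$P(f = 1) = 1$, and let $s = P(X_1 = 1)$. The first voter has
$p_{i0} - p_{i1} \le 1 - 2s$. Almost surely on $\{X_1 \ne 1\}$, all but finitely
many voters vote for $1$, so Fatou's lemma gives
$\limsup_i (p_{i0} - p_{i1}) \le 2s - 1$. Thus $f$ satisfies the hypothesis of
Theorem~\ref{thm:neutral}. It is not a plurality for any countably additive weight,
because such a weight gives a strict majority to some finite set of voters.
\end{example}

We now prove the three theorems in order, beginning with a standard fact about
product measures.

\begin{proposition}\label{prop:cond}
If the $X_i$ are independent and $P(B) > 0$, then
$P(X_i = j \mid B) - p_{ij} \to 0$ as $i \to \infty$. Hence conditioning on $B$
does not change $\nu(p_j)$ for any diffuse weight $\nu$.
\end{proposition}

\begin{proof}
For fixed $j$, the functions $\1{X_i = j} - p_{ij}$ are orthogonal in $L^2(P)$ and
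have norm at most $1$. By Bessel's inequality, their inner products with
$\mathbbm{1}_B$ are square-summable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (a)]
The estimate is the covariance argument of~\cite{HKM,Neeman}, with the medial
property used to exchange $\mu$ and $\E$. Let $\alpha_j = P(f = j)$ and
$M = \max_j \mu(p_j)$. We have $\E W_j = \mu(p_j)$, and so
\[
\mu\big((P(X_i = f(X)))_i\big) = \E W_{f(X)} \ge M.
\]
By~\eqref{eq:cov}, $P(X_i = f(X)) \le \sum_j \alpha_j p_{ij} + \tau/4$ for every
$i$. Applying $\mu$ gives
\[
\delta P(f \notin A) \le \sum_j \alpha_j \big(M - \mu(p_j)\big) \le \frac{\tau}{4}.
\]

Now suppose that $\mu$ is a medial limit and that the $X_i$ are i.i.d.\ with law
$q$. If $P(B) > 0$, then Proposition~\ref{prop:cond} and the medial property for
$P(\cdot \mid B)$ give $\E(W_j \mid B) = q_j$. Since $B$ is arbitrary, $W_j = q_j$
almost surely. Thus $f$ is a jury rule.
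\end{proof}

The proof of part~(b) has three steps. First we separate convex sets, which takes
the place of the linear programming duality in~\cite{HKM,Neeman} and gives one
inequality for each ordered pair of candidates. Then we show that all of these
inequalities come from a single weight. Finally we show that this weight is medial.

We use the Hahn--Banach theorem in the following form.
\begin{quote}
(S) If $K \subset \ell^\infty(I)$ is non-empty and convex, and
$\inf_{\iota \in I} z_\iota \le \delta$ for every $z \in K$, then there is a
positive linear functional $L$ with $L(1) = 1$ and $L \le \delta$ on $K$.
\end{quote}
To see this, separate $K$ from the open convex set $\{z: \inf z > \delta\}$. The
separating functional is bounded below on that set, so it is positive and can be
normalized.

\begin{proposition}\label{prop:sep}
Let $\delta \ge 0$, and let $f$ be a $\gamma$-jury rule that is not fooled at any
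gap larger than $\delta$. For each pair $c \ne a$ there are non-negative finitely
additive measures $\mu^{ca}_b$ on $\N$, indexed by $b \ne a$, whose sum
$\mu^{ca}$ is a weight, such that
\begin{equation}\label{eq:sep}
L_{ca}(p) := \sum_{b \ne a} \mu^{ca}_b(p_a - p_b) \le \delta
\quad \text{whenever } P(f = c) = 1.
\end{equation}
Moreover, $\mu^{ca}(S) \le (\delta + \gamma)/(1 + \gamma)$ for every finite set $S$.
\end{proposition}

\begin{proof}
Apply~(S) with $I = \N \times ([k] \setminus \{a\})$ to the set of arrays
$(p_{ia} - p_{ib})_{i,b}$ that come from distributions with $P(f = c) = 1$. This
set is convex, and it is non-empty because $f$ is a $\gamma$-jury rule. We
obtain~\eqref{eq:sep}.

Choose $\gamma < \gamma' < 1$. Take i.i.d.\ votes that give probability
$(1 - \gamma')/k$ to each candidate other than $c$, so that $f = c$ almost surely.
Condition on the event, of positive probability, that everyone in $S$ votes for
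$a$. We still have $f = c$ almost surely. Now $p_{ia} - p_{ib}$ equals $1$ for
$i \in S$ and is at least $-\gamma'$ for $i \notin S$. By~\eqref{eq:sep},
\[
\mu^{ca}(S) - \gamma' \big(1 - \mu^{ca}(S)\big) \le \delta.
\]
Let $\gamma'$ decrease to $\gamma$.
\end{proof}

The next step replaces the assumption of neutrality. Its conclusion is similar in
spirit to Roberts' theorem on affine maximizers~\cite{Roberts}, although we do not
use that theorem.

\begin{proposition}\label{prop:common}
If $f$ is a jury rule that is not fooled at any gap, then there is a diffuse
weight $\mu$ such that
\begin{equation}\label{eq:star}
P(f = c) = 1 \quad \text{implies} \quad \mu(p_c) \ge \mu(p_a)
\text{ for all } a \in [k].
\end{equation}
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:sep} with $\delta = \gamma = 0$. All of the measures
$\mu^{ca}_b$ then vanish on finite sets. Regard $L_{ca}$ as a linear functional on
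bounded real arrays $z = (z_{ij})_{i \in \N, j \in [k]}$.

We claim that for every $z$ there is a $c$ such that $L_{ca}(z) \le 0$ for all
$a \ne c$. Replacing $z_{ij}$ by
$\frac1k + \eta (z_{ij} - \frac1k \sum_l z_{il})$ multiplies every $L_{ca}(z)$ by
$\eta$. Taking $\eta > 0$ small, we may therefore assume that each row of $z$ is a
probability vector. Let $P$ be the product distribution with these marginals, and
choose $c$ with $P(f = c) > 0$. By Proposition~\ref{prop:cond}, conditioning on
$\{f = c\}$ does not change the value of $L_{ca}$. The claim now follows
from~\eqref{eq:sep}.

Let $\pi: [k] \to [k]$ be any map without fixed points. By the claim, the linear
subspace $\{(L_{c,\pi(c)}(z))_{c \in [k]}\}$ of $\R^k$ misses the open positive
orthant. So there are $\lambda_c \ge 0$, not all zero, with
$\sum_c \lambda_c L_{c,\pi(c)} = 0$. Evaluating this on arrays supported in column
$d$ gives the identity of measures
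\begin{equation}\label{eq:column}
\sum_{c:\, \pi(c) = d} \lambda_c\, \mu^{cd}
= \sum_{c:\, \pi(c) \ne d} \lambda_c\, \mu^{c,\pi(c)}_d .
\end{equation}

Fix $a \ne b$, and take $\pi(a) = b$ and $\pi(c) = a$ for all $c \ne a$. Comparing
total masses in~\eqref{eq:column} with $d = a$ gives
$\sum_{c \ne a} \lambda_c = \lambda_a \mu^{ab}_a(\N)$, so $\lambda_a > 0$. For
$d \notin \{a, b\}$ the left side of~\eqref{eq:column} is zero, and hence
$\mu^{ab}_d = 0$. We have shown that $L_{ab}(p) = \mu^{ab}(p_b - p_a)$ for all
$a \ne b$. Thus, for every $\pi$, \eqref{eq:column} simplifies to
\begin{equation}\label{eq:flow}
\sum_{c:\, \pi(c) = d} \lambda_c\, \mu^{cd} = \lambda_d\, \mu^{d,\pi(d)}.
\end{equation}

Now let $\pi$ permute two or three candidates cyclically and send all the others
into the cycle. By~\eqref{eq:flow}, $\lambda_d = 0$ for $d$ outside the cycle.
Comparing total masses shows that the $\lambda_d$ on the cycle are equal, and hence
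positive. It follows that $\mu^{ab} = \mu^{ba}$, and that $\mu^{ab} = \mu^{bc}$
whenever $a, b, c$ are distinct. So all of the weights $\mu^{ab}$ are equal,
and~\eqref{eq:sep} becomes~\eqref{eq:star}.
\end{proof}

Applying~\eqref{eq:star} to point masses shows that $f$ is a $\mu$-plurality. But
$\mu$ came from the Hahn--Banach theorem, and we do not yet know that it is
measurable. To prove that it is, we arrange a tied election among independent
voters, perturb it by a sequence $y$, and read off $\mu(y)$ from the winner. We
allow atoms here, since we will need them for Theorem~\ref{thm:neutral}. In the
notation of~\eqref{eq:decomp}, let
\[
U_j(x) = \sum_{i:\, x_i = j} w_i, \qquad r_n = \sum_{i > n} w_i.
\]

\begin{proposition}\label{prop:medial}
Suppose that a rule $f$ and a weight $\mu$ satisfy~\eqref{eq:star}, and that
$m > 0$. Suppose also that at some profile $x$, the two largest of the numbers
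$U_j(x)$ differ by less than $m$. Then $\nu$ is a medial limit. If $f$ is Borel
then $\nu$ is a Borel function on $[0,1]^\N$.
\end{proposition}

\begin{proof}
Write $U_j = U_j(x)$, and name the candidates so that $U_1 \ge U_0 \ge U_j$ for all
$j \ge 2$. Put
\[
\theta = \frac{m - (U_1 - U_0)}{2m} \in \Big(0, \frac12\Big],
\qquad \eta_n = \frac{r_n}{m\theta},
\]
and note that $\eta_n \to 0$. For $n \ge 0$, say that a distribution has
\emph{type $(n, s)$} if $X_i = x_i$ almost surely for $i \le n$,
$X_i \in \{0,1\}$ almost surely for $i > n$, and $\nu(p_1) = \theta(1 + s)$. For
such a distribution,
\[
\mu(p_1) - \mu(p_0) = \sum_i w_i (p_{i1} - p_{i0}) - (U_1 - U_0) + 2m\theta s,
\]
which is within $2r_n$ of $2m\theta s$. Also
$\mu(p_0) + \mu(p_1) \ge U_0 + U_1 + m$, whereas $\mu(p_j) \le U_j \le U_0$ for
$j \ge 2$. So~\eqref{eq:star} shows that if $f$ is almost surely constant under a
distribution of type $(n, s)$, then
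\begin{equation}\label{eq:type}
\text{either } f = 1 \text{ a.s.\ and } s \ge -\eta_n,
\quad \text{or } f = 0 \text{ a.s.\ and } s \le \eta_n.
\end{equation}

For $y \in [0,1]^\N$ and $t \in [0,1]$, let $P^n_{y,t}$ be the product distribution
in which the first $n$ voters vote as in $x$, and each voter $i > n$ votes for $1$
with probability $\theta(1 + y_i - t)$ and for $0$ otherwise. It has type
$(n, \nu(y) - t)$. By Proposition~\ref{prop:cond}, it keeps this type when we
condition on any value of $f$ that has positive probability.
Hence~\eqref{eq:type} gives
\begin{equation}\label{eq:read}
\begin{aligned}
P^n_{y,t}(f = 1) &= 1 && \text{if } \nu(y) > t + \eta_n, \\
P^n_{y,t}(f = 0) &= 1 && \text{if } \nu(y) < t - \eta_n.
\end{aligned}
\end{equation}

For each $j$, the function $y \mapsto P^n_{y,t}(f = j)$ is universally measurable.
Indeed, let $Q$ be a distribution on $[0,1]^\N$ and let
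$\bar P = \int P^n_{y,t}\, dQ(y)$. Choose Borel sets
$B \subset \{f = j\} \subset B'$ with $\bar P(B' \setminus B) = 0$. Our function
lies between the Borel functions $P^n_{y,t}(B)$ and $P^n_{y,t}(B')$, which agree
$Q$-almost everywhere. This also shows that its $Q$-integral is $\bar P(f = j)$.
Therefore
\begin{equation}\label{eq:formula}
\nu_n(y) = \sup\big\{t \in \mathbb{Q} \cap [0,1] : P^n_{y,t}(f = 1) = 1\big\}
\qquad (\sup \emptyset = 0)
\end{equation}
is universally measurable, and it is Borel if $f$ is. By~\eqref{eq:read},
$|\nu_n - \nu| \le \eta_n$. So $\nu$ has the same measurability properties.

It remains to exchange $\nu$ with expectations. Let $Y$ have distribution $Q$, and
suppose first that $\nu(Y) \ge u > 0$ almost surely. Take $0 \le t < u$, and take
$n$ so large that $t + \eta_n < u$. By~\eqref{eq:read}, the mixture $\bar P$
satisfies $\bar P(f = 1) = 1$. It has type $(n, \nu(\E Y) - t)$,
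so~\eqref{eq:type} gives $\nu(\E Y) \ge t - \eta_n$. Letting $n \to \infty$ and then
$t \to u$, we get $\nu(\E Y) \ge u$. In the same way, if $\nu(Y) \le u < 1$ almost
surely then $\nu(\E Y) \le u$. The cases $u = 0$ and $u = 1$ are trivial. Thus if
$\nu(Y)$ lies almost surely in a closed interval, then so does $\nu(\E Y)$.

For general $Y$, partition $[0,1]$ into finitely many intervals of length at most
$\epsilon$. Condition on the interval that contains $\nu(Y)$, apply the previous
paragraph, and average using the linearity of $\nu$. This gives
$|\nu(\E Y) - \E \nu(Y)| \le \epsilon$ for every $\epsilon > 0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (b)]
Take the diffuse weight $\mu$ from Proposition~\ref{prop:common}. Then $f$ is a
$\mu$-plurality. Since $m = 1$ and every $U_j$ is zero,
Proposition~\ref{prop:medial} shows that $\mu$ is a medial limit. Here
$\theta = 1/2$ and $\eta_0 = 0$, so $\mu$ is given by~\eqref{eq:formula} with
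$n = 0$. This is the formula stated after the theorem, and it depends only on $f$.
If $f$ is a plurality for another medial limit, then taking expectations shows that
this limit also satisfies~\eqref{eq:star}. It is therefore given by the same formula.
\end{proof}

The constant $\delta_\gamma$ comes from a balance between the first voter and all
the rest. To make $g_\gamma$ elect the wrong candidate, one must win over either
the first voter or a sufficiently large share of the others.

\begin{proof}[Proof of Theorem~\ref{thm:borel} (a)]
Write $g = g_\gamma(X)$, $B = \{g \ne a\}$ and $\beta = P(B)$. Define
\[
D_i = \E\, \mathbbm{1}_B \big(\1{X_i = a} - \1{X_i = g}\big).
\]
Since $\Cov(\mathbbm{1}_B, \1{X_i = a}) = -\Cov(\1{g = a}, \1{X_i = a})$,
inequality~\eqref{eq:cov} gives
\[
D_i = \sum_{c \ne a} P(g = c)(p_{ia} - p_{ic}) - \sum_j \Cov(\1{g = j}, \1{X_i = j})
\ge \delta\beta - \frac{\tau}{4}
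\]
for every $i$. Let $s = P(B \cap \{X_1 = g\})$. Then $D_1 \le \beta - 2s$. On
$B \cap \{X_1 \ne g\}$ the winner was determined by the frequencies, so
$\limsup_n (F_a^n - F_g^n) \le -\gamma$ there. By Fatou's lemma,
\[
\limsup_{n \to \infty} \frac1n \sum_{i=1}^n D_i \le s - \gamma(\beta - s).
\]
Averaging these two upper bounds with coefficients $(1+\gamma)/(3+\gamma)$ and
$2/(3+\gamma)$ eliminates $s$ and leaves
$\delta\beta - \tau/4 \le \delta_\gamma \beta$.
\end{proof}

For part~(b), we show that a rule that beats $\delta_\gamma$ must respect unanimity
up to the null sets of some diffuse weight. The obstruction to this comes from known
arguments. The Borel case uses the standard description of comeagre sets by blocks
(see~\cite{Tal80}), and the other case adapts Larson's argument~\cite{Larson}.

\begin{proposition}\label{prop:unanimous}
Let $\nu$ be a diffuse weight, and let $f$ be a rule such that, for each candidate
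$a$, $f(x) = a$ whenever $\nu(\{i: x_i \ne a\}) = 0$. Then $f$ is not Borel, and the
filter dichotomy is false.
\end{proposition}

\begin{proof}
If $I_1, I_2, \dots$ are disjoint finite subsets of $\N$, then there is an infinite
set $J$ with $\nu(\bigcup_{j \in J} I_j) = 0$. To see this, take an uncountable
family of infinite sets $J$ with finite pairwise intersections. The corresponding
unions also have finite pairwise intersections, so only countably many of them can
have positive weight.

Suppose that $f$ is Borel. By the Baire property, there are a candidate $c$, a
cylinder fixing the first $n$ votes, and closed nowhere dense sets
$Z_1 \subset Z_2 \subset \cdots$ such that $f = c$ on the part of the cylinder
outside $\bigcup_j Z_j$. Choose consecutive finite intervals $I_1, I_2, \dots$
starting at $n + 1$, and a pattern of votes on each $I_j$, such that no profile with
this pattern on $I_j$ lies in $Z_j$. This is possible because there are only finitely
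many settings of the votes before $I_j$, and we can deal with each in turn by
lengthening the pattern. Take $J$ as above and fix $a \ne c$. Let $x$ lie in the
cylinder, follow the pattern on $I_j$ for each $j \in J$, and equal $a$ everywhere
else. Then $x$ avoids infinitely many of the $Z_j$, hence all of them, and so
$f(x) = c$. But $\nu(\{i: x_i \ne a\}) = 0$, a contradiction.

Now suppose that the filter dichotomy holds, and apply it to the filter of sets of
$\nu$-weight one. We get a finite-to-one map $h$ for which
$\mathcal U = \{B: \nu(h^{-1}(B)) = 1\}$ is the cofinite filter or an ultrafilter.
Taking $I_j = h^{-1}(\{j\})$ above shows that $\mathcal U$ contains a set with
infinite complement. So $\mathcal U$ is an ultrafilter, and it is non-principal
because $\nu$ is diffuse. Our hypothesis says that $y \mapsto f(y \circ h)$ is the
indicator function of $\mathcal U$ on $\{0,1\}^\N$. Since $y \mapsto y \circ h$ is
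continuous, $\mathcal U$ is measurable for fair coin tossing. This is impossible, as
Sierpi\'nski observed: $\mathcal U$ is a tail event, and complementation shows that
its probability is $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:borel} (b)]
Suppose that a $\gamma$-jury rule $f$ is not fooled at some gap
$\delta < \delta_\gamma$. Then it is not fooled at any larger gap, so
Proposition~\ref{prop:sep} applies. The total mass of the atoms at individual voters
of each $\mu^{ca}$ is at most
\[
\rho := \frac{\delta + \gamma}{1 + \gamma} < \frac{1 - \delta}{2},
\]
where the inequality is a rearrangement of $\delta < \delta_\gamma$. Let $\nu$ be
the average, over all pairs $c \ne a$, of the diffuse weights that appear in the
decompositions~\eqref{eq:decomp} of the $\mu^{ca}$.

Suppose that $\nu(\{i: x_i \ne a\}) = 0$ and $f(x) = c \ne a$. Then
$\mu^{ca}(\{i: x_i \ne a\}) \le \rho$. Applying~\eqref{eq:sep} to the point mass at
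$x$ gives
\[
\delta \ge \mu^{ca}(\{i: x_i = a\}) - \mu^{ca}(\{i: x_i \ne a\}) \ge 1 - 2\rho > \delta,
\]
a contradiction. So $f$ and $\nu$ satisfy the hypothesis of
Proposition~\ref{prop:unanimous}. Hence $f$ is not Borel and the filter dichotomy
fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neutral}]
A neutral rule is onto, so the convex set $\{p_0 - p_1 : P(f = 1) = 1\}$ is
non-empty. Applying~(S) to it with $\delta = 0$ gives a weight $\mu$ such that
$\mu(p_1) \ge \mu(p_0)$ whenever $P(f = 1) = 1$. By neutrality, $\mu$
satisfies~\eqref{eq:star}, and so $f$ is a $\mu$-plurality. There are three cases.

If $m = 0$, then $\mu$ is countably additive and~(i) holds.

If $m > 0$ and the two largest $U_j(x)$ differ by less than $m$ at some profile, then
$\nu$ is a medial limit by Proposition~\ref{prop:medial}, and again~(i) holds. The
$\nu$-plurality that breaks ties by the first eligible voter satisfies the hypothesis
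of Proposition~\ref{prop:unanimous}, and it is Borel if $f$ is. So this case cannot
occur if $f$ is Borel or the filter dichotomy holds.

In the remaining case, $m > 0$ and at every profile the largest $U_j$ exceeds all the
others by at least $m$. Choose $n \ge 1$ with $r_n < m$, and let
$C = \{1, \dots, n\}$. Given $x$, let $a$ be a candidate with the most weight inside
$C$, and let $b \ne a$. Form $x'$ from $x$ by changing every vote outside $C$ to $b$.
No candidate has $U_j(x') > U_a(x') + r_n$, so the candidate who leads by at least
$m$ at $x'$ must be $a$. Therefore
\[
\mu(\{i \in C: x_i = a\}) \ge \mu(\{i \in C: x_i = b\}) + r_n + m.
\]
Since $r_n + m = \mu(\N \setminus C)$, this is~(ii).
\end{proof}

\end{document}
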